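# Envy-freeness and Relaxed Stability for Lower-Quotas: The Limits of Enumeration and Kernelization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problems of finding a largest envy-free matching (MAXEFM) and a largest relaxed stable matching (MAXRSM) that meet all lower-quotas, when every upper-quota is one. Limaye [1] solves both by trying every assignment of agents to the lower-quota resources, and gives a kernel for MAXEFM. We ask how far these results can be improved.

We show that it suffices to try *sets* of agents. MAXRSM can be solved in time $\varphi\cdot\mathrm{poly}$, where $\varphi$ counts the sets that can fill the lower-quota resources. MAXEFM can be solved in time $\eta\cdot\mathrm{poly}$, where $\eta$ counts the sets that can do so without mutual envy.

Our lower bounds hold even when the lower-quota part of the instance must come from an arbitrary prescribed family, subject to a regularity condition. On every such family, randomized SETH excludes time $\eta^{1-\epsilon}\cdot\mathrm{poly}$ for MAXEFM, and ETH excludes time $\varphi^{\delta}\cdot\mathrm{poly}$ for MAXRSM, for a constant $\delta>0$ independent of the family. We also show that both exponents in the size of Limaye's MAXEFM kernel are optimal unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

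## 1 Introduction

In many allocation problems with two-sided preferences, some resources must not be left idle. Such a requirement may rule out every stable matching, and a weaker notion of optimality is then needed.

We work in the ONE-ONE-LQ setting of [1]. An instance is a bipartite graph $G=(\mathcal A\cup\mathcal B,E)$ of agents and resources, with $m$ edges and no isolated vertices. Every vertex orders its neighbours strictly and prefers each of them to being unmatched. The resources of a set $\mathcal L\subseteq\mathcal B$, the *LQ resources*, have lower-quota one. A matching is *feasible* if it covers $\mathcal L$. We write $M(v)$ for the partner of $v$ in a matching $M$.

**Optimal feasible matchings.** An edge $(a,b)$ *blocks* $M$ if $b\succ_a M(a)$ and $a\succ_b M(b)$. A matching with no blocking edge is *stable*. The following two relaxations are studied in [1,2,3].

**Definition 1 (Envy-freeness).** If $(a,b)$ blocks $M$ and $b$ is matched, then $a$ *envies* $M(b)$. A matching is *envy-free* if no agent envies another.

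**Definition 2 (Relaxed stability).** A matching is *relaxed stable* if the agent of every blocking edge is matched to an LQ resource.

MAXEFM and MAXRSM ask for a largest feasible matching of the respective kind. As in [1], we assume that the input admits a feasible matching of that kind.

**Complexity of computing a largest one.** Krishnaa et al. [2] prove that both problems are NP-hard. Limaye [1] gives FPT algorithms and kernels for the parameters in Table 1. The algorithms take time $O(m\,\ell_{LQ}^{\,q})$ and $O(m\,\alpha!)$, and the MAXEFM kernel has $O(s^2t)$ edges when $t\ge1$. The W[1]-hardness and para-NP-hardness results of [1] do not show whether these bounds are tight.

### 1.1 Our contributions

**Parameters.** Let $\overline{\mathcal A}$ be the set of agents adjacent to $\mathcal L$. The *core* $H$ of an instance is the sub-instance induced by $\overline{\mathcal A}\cup\mathcal L$, with the inherited preferences.

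A set $S\subseteq\overline{\mathcal A}$ is a *feasible set* if there is a perfect matching between $S$ and $\mathcal L$. It is an *envy-free set* if, in some such matching, no agent of $S$ envies another. In a feasible envy-free matching of $G$, the agents matched to $\mathcal L$ form an envy-free set.

| Parameter | Meaning |
|---|---|
| $q$, $\ell_{LQ}$ | Number of LQ resources, and maximum length of their lists |
| $\alpha$ | Number of agents in $\overline{\mathcal A}$ |
| $s$ | Size of a stable matching, ignoring lower-quotas |
| $t$ | Maximum number of non-LQ resources shared by two agents |
| $\varphi(H)$, $\eta(H)$ | Numbers of feasible sets and of envy-free sets |

*Table 1. Parameters. The last row is introduced here.*

Clearly $\eta\le\varphi\le\min\{\ell_{LQ}^{\,q},\binom{\alpha}{q}\}$. We call a matching *full* if it is feasible and matches every agent. Logarithms have base two.

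**Our results.** The two counts govern the running time. Our main results are reductions in which the core is prescribed, including its preference lists.

**Theorem 1.** *There is a randomized polynomial-time algorithm that takes a Boolean formula $\psi$ on $n\ge1$ variables and any core $H$ with $\eta(H)\ge2^n$, and outputs an instance $G$ with core $H$ such that:*

- *if $\psi$ is unsatisfiable, then $G$ has no full envy-free matching;*
- *if $\psi$ is satisfiable, then $G$ has one with probability at least $1/2$.*

A CNF formula is *sparse* if every clause has at most three literals and every variable occurs at most three times. Its *length* is the number of literal occurrences.

**Theorem 2.** *Let $B\ge1$ be an integer, $\psi$ a sparse formula of length $\lambda$, and $H$ any core with $h\ge2$ edges such that*
$$\log\varphi(H)\ge192\,(\lambda+2B^2\log h).$$
*In time $2^{O(\lambda/B)}h^{O(B)}$ one can construct an instance with core $H$ that has a full relaxed stable matching if and only if $\psi$ is satisfiable.*

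The hypothesis ETH states that, for some $\sigma>0$, 3-SAT on $n$ variables has no $O(2^{\sigma n})$ algorithm. SETH states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\epsilon)n})$ algorithm [4,5]. Randomized SETH also excludes bounded-error algorithms.

Call a sequence of cores $H_1,H_2,\dots$ *$\eta$-regular* if $H_n$ is computable in time $2^{o(n)}$ and $\log\eta(H_n)=n+o(n)$. Define *$\varphi$-regular* in the same way.

**Corollary 1.**

1. *Assume randomized SETH. For every $\eta$-regular sequence and every $\epsilon>0$, MAXEFM has no $\eta^{1-\epsilon}\mathrm{poly}(m)$ algorithm on the instances whose core lies in the sequence.*
2. *Assume ETH. There is a $\delta>0$ such that, for every $\varphi$-regular sequence, MAXRSM has no $\varphi^{\delta}\mathrm{poly}(m)$ algorithm on the instances whose core lies in the sequence.*

For the parameters of [1], the deterministic hypotheses suffice.

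**Corollary 2.** *Fix an integer $\ell\ge2$ and $0<\epsilon<1$. Under SETH, MAXEFM has no algorithm with running time*

- *$(2-\epsilon)^{\alpha}\mathrm{poly}(m)$, or*
- *$(\ell-\epsilon)^q\mathrm{poly}(m)$ when $\ell_{LQ}=\ell$, or*
- *$(3^{1/3}-\epsilon)^{\alpha}\mathrm{poly}(m)$ when $\ell_{LQ}=2$.*

*Under ETH, MAXRSM with $\ell_{LQ}=\ell$ has no $\ell^{\delta q}\mathrm{poly}(m)$ algorithm, where $\delta>0$ does not depend on $\ell$.*

Next consider the decision version of MAXEFM. A *compression* is a polynomial-time map to an equivalent instance of any fixed language. Every kernel is a compression.

**Theorem 3.** *Let $\gamma>0$ be rational and $0<\epsilon<1$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, MAXEFM restricted to instances with $t\le s^\gamma$ has no compression to $O(s^{2+\gamma-\epsilon})$ bits.*

On these instances the kernel of [1] takes $O(s^{2+\gamma}\log s)$ bits, so its exponent is optimal for every such $\gamma$. Under the same assumption, taking $\gamma$ small excludes kernels of size $O(s^{2-\epsilon}t^c)$ for any constant $c$. Taking $\gamma$ large excludes size $O(s^ct^{1-\epsilon})$.

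Finally, we give the algorithms against which the time lower bounds are measured.

**Theorem 4.** *MAXEFM can be solved in time $\eta\cdot\mathrm{poly}(m)$, and MAXRSM in time $\varphi\cdot\mathrm{poly}(m)$. In particular, both can be solved in time $2^\alpha\mathrm{poly}(m)$, and in time $3^{\alpha/3}\mathrm{poly}(m)$ when $\ell_{LQ}\le2$.*

| Question | Bound in [1] | Bound here | Excluded |
|---|---|---|---|
| MAXEFM, time in $\alpha$ | $\alpha!$ | $2^\alpha$ | $(2-\epsilon)^\alpha$ |
| MAXEFM, time in $q,\ell_{LQ}$ | $\ell_{LQ}^{\,q}$ | same | $(\ell_{LQ}-\epsilon)^q$ |
| MAXEFM, $\eta$-regular cores | $\min\{\ell_{LQ}^{\,q},\alpha!\}$ | $\eta$ | $\eta^{1-\epsilon}$ |
| MAXRSM, $\varphi$-regular cores | $\min\{\ell_{LQ}^{\,q},\alpha!\}$ | $\varphi$ | $\varphi^\delta$ |
| MAXEFM, kernel size | $s^2t$ | same | $(s^2t)^{1-\epsilon}$ |

*Table 2. Summary, under the hypotheses stated above. Running times omit polynomial factors.*

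**Other related work.** Miyazaki and Tamaki [6] replace a factorial running time by a single-exponential one for maximum stable matching with ties. They also fix the matched sets first, but their exponent counts all agents. Lower bounds that hold for every family of underlying structures are in the spirit of Marx's theorem for constraint satisfaction [7]. The correspondence between stable matchings and comparator networks, which both of our reductions use, is due to Subramanian [8] and Mayr and Subramanian [9]; see also [10]. Other borrowed tools are credited where they are used.

*Organization of the paper.* Section 2 proves Theorem 3 and Section 3 proves Theorem 4. Section 4 contains the two reductions and their corollaries. Section 5 says what remains open.

## 2 Kernelization results

We use the following consequence of the complementary witness lemma of Dell and van Melkebeek. Packing many instances into few vertices is the method of [11,12].

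**Proposition 1 ([11]).** *Let $\Pi$ be a language and $T$ a polynomially bounded function with $T(n)\ge2$. Suppose that a polynomial-time algorithm maps any $T(n)$ strings of length at most $n$ to a string of $O(T(n)\log T(n))$ bits, which lies in some fixed language exactly when one of the given strings lies in $\Pi$. Then $\Pi\in\mathsf{coNP/poly}$.*

Let $\Pi$ be 3-colourability. We may assume that $n$ is large and that all input graphs have vertex set $[n]$. Fix an integer $K\ge\max\{3,\,3/\gamma,\,(6+2\gamma)/\epsilon\}$ and let $p$ be the least prime with $p\ge n^K$. Put
$$d=\lceil\gamma\rceil+2,\qquad D=\lfloor p^\gamma/(5n^2)\rfloor,\qquad T=p^2D.$$

Choose $D$ polynomials $Q$ over $\mathbb F_p$ of degree less than $d-2$. Let $\mathcal P$ consist of the $T$ polynomials $c_0+c_1X+X^2Q(X)$ with $c_0,c_1\in\mathbb F_p$. Exactly $D$ members of $\mathcal P$ take prescribed values at two given points. At most one takes prescribed values at $d$ given points. Name the input graphs $\Gamma_P$ for $P\in\mathcal P$.

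**Construction of the instance.** There is one *position* for every $i\in[n]$ and one for every pair $ij$ with $i<j$. There are also $d$ *index positions*. Identify all positions with distinct elements of $\mathbb F_p$.

- A vertex position $i$ has agents $(i,z,c)$ for $z\in\mathbb F_p$ and $c\in[3]$.
- Every other position $\pi$ has agents $(\pi,z)$ for $z\in\mathbb F_p$.

Agents of pair positions are *checkers*, and all other agents are *guards*. A position with $r$ agents gets $r-1$ LQ resources, each of which lists these $r$ agents in one common order. Every guard gets a private non-LQ resource.

For every $P\in\mathcal P$, every pair $ij$ and all colours $c,c'$ such that $c\ne c'$ or $ij\notin E(\Gamma_P)$, add a non-LQ *test resource* with the list
$$(i,P(i),c),\quad (j,P(j),c'),\quad (\pi,P(\pi))\text{ for the }d\text{ index positions }\pi,\quad (ij,P(ij)).$$
Every agent lists its private resource first, if it has one, then its test resources, and then its LQ resources.

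A feasible matching leaves exactly one agent of each position off the LQ resources. Call that agent *free*. A feasible envy-free matching exists: leave the last agent of each position unmatched, and match the others stably to the LQ resources.

**Lemma 1.** *The instance satisfies $p\le s\le n^2p$ and $t\le s^\gamma$.*

*Proof.* A stable matching matches every guard, and there are at most $n^2p$ agents. Two agents of the same position share no non-LQ resource. Two agents of different positions prescribe two values of $P$. They therefore share at most $9\binom n2D\le p^\gamma\le s^\gamma$ non-LQ resources. ∎

**Lemma 2.** *The instance has a full envy-free matching if and only if some $\Gamma_P$ is 3-colourable.*

*Proof.* Let $\chi$ be a proper colouring of $\Gamma_P$. Make $(i,P(i),\chi(i))$ free at each vertex position, and $(\pi,P(\pi))$ free at every other position. In each position, match the remaining agents to the LQ resources by a stable matching of that complete sub-instance. Give the free guards their private resources. Give the free checker of $ij$ the test resource for $(P,ij,\chi(i),\chi(j))$.

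The agents ranked above a checker on its test resource are free guards, and they have their first choices. No free agent prefers an LQ resource to its partner, and there is no envy among the other agents. So the matching is full and envy-free.

Conversely, take a full envy-free matching. Every free checker holds a test resource. All guards on the list of that resource are free, since a guard matched to an LQ resource would envy the checker. Hence the polynomial of the resource agrees with the free agents at the $d$ index positions. It is therefore the same polynomial $P$ for all pairs. The colours of the free agents at the vertex positions then form a proper colouring of $\Gamma_P$. ∎

The construction takes polynomial time. Ask whether all agents can be matched, and apply a compression as in Theorem 3. The result has $O(n^{4+2\gamma}p^{2+\gamma-\epsilon})$ bits. This is $O(T)$, because $T\ge p^{2+\gamma}/(10n^2)$ and $p^\epsilon\ge n^{6+2\gamma}$. Theorem 3 now follows from Proposition 1.

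## 3 FPT algorithms

Both algorithms list the candidates for the set $S$ of agents matched to $\mathcal L$, and spend polynomial time on each. We use three standard facts about instances without lower-quotas [13, Chapter 2].

- All stable matchings cover the same vertices.
- One stable matching, the agent-optimal one, is weakly best for all agents.
- When some agents are deleted, the remaining agents become weakly better off and the resources weakly worse off in the agent-optimal stable matching.

### 3.1 FPT algorithm for the MAXEFM problem

Given $S$, call an edge $(a,b)$ *permitted* if either $a\in S$ and $b\in\mathcal L$, or $a\notin S$ and $b\notin\mathcal L$. We run deferred acceptance with forbidden pairs, as in Dias et al. [14].

Agents propose down their entire lists. A resource holds an agent only while that agent is the best proposer it has seen and their edge is permitted. It rejects every other proposer. Let $M_S$ be the final matching, which is found in time $O(m)$.

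**Lemma 3.** *The matching $M_S$ is envy-free. If a feasible envy-free matching $M$ matches exactly $S$ to $\mathcal L$, then $M_S$ is feasible and $|M_S|\ge|M|$.*

*Proof.* If $b\succ_aM_S(a)$, then $a$ has proposed to $b$. Any agent held by $b$ therefore ranks above $a$, so $M_S$ is envy-free.

Suppose that some agent is rejected by its partner in $M$, and let the first such event be the rejection of $a$ by $b=M(a)$. The edge $(a,b)$ is permitted, so some $a'\succ_ba$ has proposed to $b$. The agent $a'$ had not been rejected by $M(a')$, and $M(a')\ne b$. Hence $b\succ_{a'}M(a')$, and $a'$ envies $a$ in $M$, a contradiction.

So every agent matched in $M$ is matched in $M_S$. In particular, the $q$ agents of $S$ are matched along permitted edges, and they fill $\mathcal L$. ∎

**Lemma 4.** *The envy-free sets can be listed in time $\eta\cdot\mathrm{poly}(m)$.*

*Proof.* For $X\subseteq\overline{\mathcal A}$, let $C(X)$ be the set of agents covered by the stable matchings of $H[X\cup\mathcal L]$. For $X\subseteq Y$, the standard facts give
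$$C(Y)\cap X\subseteq C(X)\quad\text{and}\quad|C(X)|\le|C(Y)|.\tag{1}$$
Consequently,
$$C(Y)\subseteq X\subseteq Y\ \Longrightarrow\ C(X)=C(Y).\tag{2}$$
A set $S$ is envy-free exactly when $|S|=q$ and $C(S)=S$. By (2), every set $C(X)$ of size $q$ is envy-free.

Call $X$ *closed* if $a\in C(X+a)$ for every $a\in\overline{\mathcal A}\setminus X$ (compare [15]). The set $\overline{\mathcal A}$ is closed. If $X$ is closed and $v\in C(X)$, then $X-v$ is closed by (1). We run a graph search from $\overline{\mathcal A}$ along these moves. We keep only sets $X$ with $|C(X)|=q$, and output $C(X)$ for each.

**Running time.** Distinct closed sets have distinct images. Indeed, suppose that $X$ and $Y$ are closed, $C(X)=C(Y)=S$, and $a\in Y\setminus X$. Then $a\in C(X+a)$, so $a\in C(S+a)$ by (1). But (2) gives $C(S+a)=C(Y)=S$, which does not contain $a$. Thus at most $\eta$ sets are kept.

**Correctness.** Let $S$ be envy-free, and let the search reach a set $X\supseteq S$. By (1), $|C(X)|=q$. Either $C(X)=S$, or we can delete an agent of $C(X)\setminus S$ and reach a smaller superset of $S$. Hence $S$ is eventually output. ∎

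The algorithm returns a largest feasible $M_S$ over all envy-free sets $S$. By Lemma 3 it is optimal.

### 3.2 FPT algorithm for the MAXRSM problem

Given a feasible set $S$, let $N_S$ be the agent-optimal stable matching of $G-(S\cup\mathcal L)$. Call an edge $(a,b)$ with $a\in S$ and $b\in\mathcal L$ *safe* if no agent $a'\notin S$ has both $a'\succ_ba$ and $b\succ_{a'}N_S(a')$.

**Lemma 5.** *A feasible relaxed stable matching that matches exactly $S$ to $\mathcal L$ exists if and only if the safe edges contain a perfect matching between $S$ and $\mathcal L$. Every such relaxed stable matching has size $q+|N_S|$.*

*Proof.* In the union of $N_S$ and a safe perfect matching, no agent outside $S$ lies on a blocking edge. So the union is relaxed stable.

Conversely, let $M$ be as in the statement. Its restriction to $G-(S\cup\mathcal L)$ is stable. That restriction has size $|N_S|$, and every agent outside $S$ weakly prefers $N_S$ to it. If an edge $(a,b)\in M$ with $b\in\mathcal L$ were unsafe because of $a'$, then $(a',b)$ would block $M$ although $a'\notin S$. ∎

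The feasible sets are the bases of a transversal matroid. Some basis contains $X$ and avoids a disjoint set $Y$ exactly when $X$ is independent and $\overline{\mathcal A}\setminus Y$ is spanning. So backtracking lists the bases with polynomial delay. Applying Lemma 5 to each takes total time $\varphi\cdot\mathrm{poly}(m)$.

Suppose finally that $\ell_{LQ}\le2$. A connected component of $H$ with $c$ agents has at least $c-1$ resources. It therefore has at most $c\le3^{c/3}$ feasible sets. Multiplying over the components gives $\varphi\le3^{\alpha/3}$, and Theorem 4 is proved.

## 4 Parameterized hardness results

Under envy-freeness, an agent sent to an LQ resource can force arbitrarily many other resources to stay empty. The event $a\in S$ can therefore be read many times. Under relaxed stability, the agent merely leaves the rest of the market, and our construction reads the event only once. This is why Theorem 2 takes more work than Theorem 1.

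### 4.1 Networks and stable matchings

A *network* consists of *sorters* joined by directed *wires*. An *input* wire has no tail and an *output* wire has no head. Every sorter has equally many in-wires and out-wires, and its out-wires are ordered. Directed cycles may occur, but loops may not. To connect an input directly to an output, we use a sorter with one in-wire. Every output is declared *allowed* or *forbidden*.

A *state* sets each wire on or off so that, at every sorter with $j$ in-wires on, exactly the first $j$ out-wires are on. Summing over the sorters gives *conservation*: a state has equally many inputs and outputs on. An acyclic network has exactly one state for each input vector.

A sorter with two in-wires is a *gate*. Its out-wires carry the OR and the AND of its in-wires.

**Preference lists.** A network $N$ defines an instance $I(N)$ without lower-quotas. It has an agent $a_e$ for each wire $e$, a resource $b_e$ for each non-input wire, and a private resource for the agent of each allowed output.

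- The agent $a_e$ lists $b_e$, then the resources of the out-wires of the head of $e$ in order, then its private resource. Parts that do not exist are omitted.
- The resource $b_e$ lists the agents of the in-wires of the tail of $e$, in an order fixed for that sorter, and then $a_e$.

For an input vector $y$, obtain $I(N,y)$ by deleting the agents of the inputs that are off.

**Lemma 6.** *Given a stable matching $M$ of $I(N,y)$, set the inputs to $y$ and turn a non-input wire $e$ on exactly when $M(a_e)\ne b_e$. The result is a state, and every state with input $y$ arises in this way. The unmatched agents are those of the forbidden outputs that are on.*

*Proof.* Consider a sorter with out-wires $f_1,\dots,f_d$ and with $j$ in-wires on. The agents of these $j$ wires can only be matched among $b_{f_1},\dots,b_{f_d}$, which they all rank in this order. These resources rank the $j$ agents in a common order, and $b_{f_i}$ ranks them above $a_{f_i}$. The agents of the other in-wires are deleted or matched elsewhere.

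By induction on $i\le j$, stability forces the $i$-th of the $j$ agents to hold $b_{f_i}$. For $i>j$, the resource $b_{f_i}$ can then hold only $a_{f_i}$. It does so, being that agent's first choice. Hence we have a state. The agent of an output that is on takes its private resource if the output is allowed, and is unmatched otherwise.

Conversely, the same rules turn any state into a matching. Every resource that an agent prefers to its partner is held by an agent whom that resource ranks higher. So this matching is stable. ∎

### 4.2 Proof of Theorem 1

Write $x^S\in\{0,1\}^{\overline{\mathcal A}}$ for the indicator vector of $S$.

**Lemma 7.** *Let $H$ be a core with $\eta(H)\ge2$, and let $F$ be a Boolean formula in the variables $x_a$, $a\in\overline{\mathcal A}$. In polynomial time one can construct an instance with core $H$ that has a full envy-free matching if and only if $F(x^S)=1$ for some envy-free set $S$.*

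*Proof.* **Reduction.** We build an acyclic network $N$ whose inputs are labelled by agents of $\overline{\mathcal A}$, with repetitions. For a set $S$, let $y^S$ turn on the inputs whose label lies in $S$.

Write $\neg F$ with negations only at the variables, and treat each part of this formula as follows.

- An occurrence of $x_a$ becomes a fresh input labelled $a$.
- An occurrence of $\neg x_a$ becomes the $q$-th out-wire of a sorter with $\alpha-1$ fresh inputs, labelled by the agents other than $a$.
- An AND or an OR becomes the corresponding out-wire of a gate.

The second rule is Berkowitz's pseudo-complement [16]. It is correct when $|S|=q$, and the wire exists because $\eta\ge2$ implies $1\le q<\alpha$. The root wire is the only forbidden output, and all unused out-wires are allowed outputs. For $|S|=q$, the root is off under $y^S$ exactly when $F(x^S)=1$.

**Preference lists.** Take the disjoint union of $H$ and $I(N)$. For each input $e$ with label $a$, add a resource $b_e$ with list $a,a_e$, and put it first on the list of $a_e$. Each $a\in\overline{\mathcal A}$ lists a new private resource, then the resources of the inputs labelled $a$, and then its list in $H$.

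The core is $H$. A feasible envy-free matching exists: match an envy-free set to $\mathcal L$ without envy, and the rest of $\overline{\mathcal A}$ to their private resources.

**Correctness.** Let $S$ be envy-free with $F(x^S)=1$. Match $S$ to $\mathcal L$ without envy. Give first choices to the rest of $\overline{\mathcal A}$ and to the agents of the inputs that are off. By Lemma 6, a stable matching of $I(N,y^S)$ matches all remaining agents. The private resources of $S$ and the resources of the inputs that are on stay empty, so they cause no envy. The matching is thus full and envy-free.

Conversely, let $M$ be full and envy-free, and let $S$ be the envy-free set it matches to $\mathcal L$. We claim that $M(a_e)\ne b_e$ for every wire $e$ that is on under $y^S$. For an input this holds because its label would otherwise envy $a_e$.

Proceed through the sorters in topological order. Consider one with out-wires $f_1,\dots,f_d$ and with $j\ge1$ in-wires on. The agents of these wires are matched, and by induction they hold $j$ distinct resources among $b_{f_1},\dots,b_{f_d}$. One of them, say $a$, holds a resource of index at least $j$. For every $i\le j$, the agent $a$ either holds $b_{f_i}$ or prefers it to its partner. As $b_{f_i}$ ranks $a$ above $a_{f_i}$, it cannot hold $a_{f_i}$. This proves the claim.

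The agent of the root wire $e$ lists only $b_e$ and is matched. So the root is off, and $F(x^S)=1$. ∎

We finish with pairwise independent hashing, as in [17]. Choose $A\in\mathbb F_2^{n\times\alpha}$ and $b\in\mathbb F_2^n$ uniformly at random, and apply Lemma 7 to $F(x)=\psi(Ax+b)$. Parities have formulas of size $O(\alpha^2)$, so $F$ has polynomial size. If $\psi$ is unsatisfiable, then so is $F$.

Otherwise fix a satisfying assignment $z$, and let $Z$ count the envy-free sets $S$ with $Ax^S+b=z$. These events are pairwise independent, and $\mu=\mathbb E Z=\eta/2^n\ge1$. Therefore
$$\Pr[Z>0]\ge\frac{\mu^2}{\mathbb E Z^2}\ge\frac{\mu^2}{\mu^2+\mu}\ge\frac12 .$$
Theorem 1 follows.

### 4.3 Proof of Theorem 2

We first find many independent choices in an arbitrary core. We then build cyclic networks that test any relation among such choices, using only two copies of each. Finally we combine the tests.

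**Independent choices in a core.** A *gammoid* is a minor of a transversal matroid. Gammoids are closed under minors and duals, and the standard constructions give digraph representations of these in polynomial time [18]. We need the following theorem of Bérczi, Schwarcz and Yamaguchi [19], in the algorithmic form due to Leichter, Moseley and Pruhs.

**Proposition 2 ([20, Theorem 1.3]).** *Let $k\ge2$. Suppose that the ground set of a gammoid, given by a digraph, is a union of $k$ independent sets. Then one can partition it in polynomial time into classes of size at most $2k-2$ so that every set with at most one element from each class is independent.*

**Lemma 8.** *Given a core, one can find in polynomial time disjoint sets $U_1,\dots,U_r\subseteq\overline{\mathcal A}$, each of size at least two, with $\sum_i\log|U_i|\ge\frac1{16}\log\varphi-1$, and identify one of the following properties that they satisfy.*

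- *(A) For every choice of $u_i\in U_i$, some feasible set $S$ has $U_i\setminus S=\{u_i\}$ for all $i$.*
- *(B) For every choice of $u_i\in U_i$, some feasible set $S$ has $U_i\cap S=\{u_i\}$ for all $i$.*

*Proof.* Let $\mathcal M$ be the transversal matroid whose bases are the feasible sets, and fix a basis $S_0$. Let $S$ range over all bases. By the augmentation axiom:

- the sets $S_0\setminus S$ are exactly the independent sets of $\mathcal M^*|S_0$;
- the sets $S\setminus S_0$ are exactly the independent sets of $\mathcal M|(\overline{\mathcal A}\setminus S_0)$.

These two differences determine $S$, so one of the two gammoids has at least $\sqrt\varphi$ independent sets. Disjoint sets all of whose transversals are independent satisfy (A) in the first gammoid and (B) in the second.

We show that in any gammoid $\mathcal N$ with $J$ independent sets we can find such disjoint sets, of size at least two, whose product of sizes $P$ satisfies $J\le8P^8$. Doing this for both gammoids and keeping the larger product proves the lemma.

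Delete the loops of $\mathcal N$ and let $\rho$ be its rank. The first candidate consists of $\lfloor\rho/2\rfloor$ disjoint pairs from a basis. Its product $P_1$ satisfies $2^\rho\le2P_1^2$.

The second candidate comes from the principal partition. Until the ground set is exhausted, let $X_j$ be a nonempty set maximizing $|X|/\mathrm{rank}(X)$ in $\mathcal N/(X_1\cup\dots\cup X_{j-1})$. It can be found by submodular minimization. It is a flat, so contracting it creates no loops. Let $\rho_j$ be its rank in that minor, and put $d_j=|X_j|/\rho_j$. Then $d_1\ge d_2\ge\dots\ge1$ and $\sum_j\rho_j=\rho$. Put $D=\prod_jd_j^{\rho_j}$.

Give each element of $X_j$ weight $1/d_j$. An independent set has at most $\rho_1+\dots+\rho_j$ elements in $X_1\cup\dots\cup X_j$, for every $j$. So the product of its weights is at least $1/D$. Summing these products over all subsets of the ground set gives
$$J/D\le\prod_j(1+1/d_j)^{d_j\rho_j}\le e^\rho.\tag{3}$$

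In the $j$-th minor, every $X\subseteq X_j$ has $|X|\le d_j\,\mathrm{rank}(X)$. By Edmonds' covering theorem [18], $X_j$ is a union of $\lceil d_j\rceil$ independent sets of that minor. Proposition 2 splits $X_j$ into classes of size at most $2d_j$; if $d_j=1$, we use singletons.

A union of independent sets of the successive minors is independent in $\mathcal N$. Hence every transversal of all the classes is independent, and there are at most $\rho$ classes. The classes of size at least two form the second candidate, with product $P_2$.

By concavity, a class $U\subseteq X_j$ has $\log(1+|U|)\ge\frac{|U|}{2d_j}\log(1+2d_j)$. Summing over all classes gives
$$2^\rho D\le\prod_j(1+2d_j)^{\rho_j}\le\prod_U(1+|U|)^2\le4^\rho P_2^2 .$$
With (3) and $P=\max\{P_1,P_2\}$, we get $J\le(2e)^\rho P_2^2\le 8^\rho P_2^2\le8P^8$. ∎

**Testing a relation.** A network *accepts* $y$ if some state with input $y$ has exactly the allowed outputs on. A *bundle* of $\ell$ wires *carries* $j\in[\ell]$ if its $j$-th wire is on and the others are off.

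A *tester* for a relation $R\subseteq[\ell_1]\times\dots\times[\ell_r]$ is a network with two input bundles for each coordinate and with $2r$ allowed outputs. When both bundles of each coordinate $i$ carry $x_i$, it must accept exactly if $(x_1,\dots,x_r)\in R$.

**Lemma 9.** *If $r\ge1$ and all $\ell_i\ge2$, then every such relation has a tester with $O\big((\sum_i\ell_i)\prod_i\ell_i\big)$ wires. It can be constructed in time polynomial in this bound.*

*Proof.* Let $r=1$. If $R\ne\emptyset$, feed the wires of both bundles whose index lies in $R$ into one sorter, and allow its first two out-wires. If $R=\emptyset$, connect the first two wires of one bundle to allowed outputs. In both cases, all remaining wires lead to forbidden outputs.

Now let $r>1$ and $\ell=\ell_r$. Call the bundles of the last coordinate $u$ and $v$, and suppose that they carry $\tau$. Call the rest of the input $y$. It has $n\ge4$ wires, of which $k=2r-2$ are on. For $j\in[\ell]$, let $N_j$ be a tester for $\{x:(x,j)\in R\}$. It has $n$ inputs and $n$ outputs, of which $k$ are allowed. We join these testers so that the result accepts exactly when $N_\tau$ accepts $y$.

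*Construction.* We use vectors of wires $f^j$ and $p^j$ of length $n$, vectors $g^j$ of length $k$, and single wires $c_j$. Let $f^1=y$, and let $f^\ell$ be the input of $N_\ell$. Let $g^\ell$ consist of the allowed outputs of $N_\ell$, and let $c_{\ell-1}=v_\ell$. For each $j=1,\dots,\ell-1$, add the following.

1. For $i\in[n]$, a gate on $f^j_i$ and $p^j_i$. Its OR is the $i$-th input of $N_j$, and its AND is $f^{j+1}_i$.
2. For $i\in[k]$, a gate on $g^{j+1}_i$ and the $i$-th allowed output of $N_j$. Its OR is $g^j_i$.
3. A sorter $\Sigma_j$ that receives the $k$ ANDs of step 2 and the $n-k$ forbidden outputs of $N_j$. For $1<i<n$, its $i$-th out-wire is $p^j_i$.
4. A gate on $u_{j+1}$ and the last out-wire of $\Sigma_j$. Its OR is $p^j_n$.
5. A gate on $c_j$ and the first out-wire of $\Sigma_j$. Its AND is $p^j_1$.
6. A gate on $v_j$ and the OR of step 5. Its OR is $c_{j-1}$, and its AND is an output.

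One more sorter $\Omega$ receives $u_1$ and the ANDs of step 4. The allowed outputs of the new network are $g^1$, $c_0$ and the first out-wire of $\Omega$, which makes $k+2=2r$ in all. Every other output is forbidden.

*Suppose that $N_\tau$ accepts $y$.* Put $N_\tau$ in an accepting state. Turn all wires of $N_j$ on for $j<\tau$, and all off for $j>\tau$. Set the other wires as follows.

- For $j\le\tau$, let $f^j=y$ and let $g^j$ be all on. For $j>\tau$, let both be all off.
- For $j<\tau$, turn on $p^j$, $c_j$ and all wires of $\Sigma_j$. For $j\ge\tau$, turn them off.

These values satisfy steps 1–3. In step 4, the AND is on exactly when $j+1=\tau$, so exactly one in-wire of $\Omega$ is on. In step 5, both in-wires are on for $j<\tau$ and both are off for $j\ge\tau$. Hence in step 6 the OR is on exactly for $j\le\tau$, and the AND is never on. We have a state in which exactly the allowed outputs are on.

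*Suppose that the new network has an accepting state.* Assume that the first out-wire of $\Sigma_j$ is on for some $j\ge\tau$. The ORs of steps 5 and 6 carry this signal down to the gate that receives $v_\tau$. The forbidden AND of that gate is then on, which is impossible.

So for $j\ge\tau$ all out-wires of $\Sigma_j$ are off. As $u_{j+1}$ is also off, $p^j$ is all off. By step 1, $N_\tau$ receives $f^\tau$, and $f^\tau\le y$ coordinatewise. Every $N_j$ with $j>\tau$ has all inputs off, and by conservation all outputs off. Therefore $g^\tau$ agrees with the allowed outputs of $N_\tau$.

We claim that $g^\tau$ is all on. For $\tau=1$, these wires are allowed outputs. For $\tau>1$, the first out-wire of $\Omega$ is on, which forces the last out-wire of $\Sigma_{\tau-1}$ to be on. Then all in-wires of $\Sigma_{\tau-1}$ are on, and step 2 gives the claim.

Thus $N_\tau$ has its $k$ allowed outputs on. Since $f^\tau\le y$ and $y$ has $k$ wires on, conservation forces $f^\tau=y$ and leaves all other outputs of $N_\tau$ off. So $N_\tau$ accepts $y$.

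*Size.* The number of wires satisfies $W_r\le\ell_r\big(W_{r-1}+O(\sum_i\ell_i)\big)$. As all $\ell_i\ge2$, this gives the stated bound. ∎

**Registers.** Take the sets $U_i$ of Lemma 8 and put $w_i=\lfloor\log|U_i|\rfloor$. Then $\frac12\log|U_i|\le w_i\le\log h$. Order the sets so that $w_1\ge w_2\ge\cdots$. Cut the sequence into consecutive groups of six, discarding any remainder, and shrink all sets of the $j$-th group to size $2^{w_{6j}}$. Shrinking and discarding sets preserves (A) and (B).

We call the $j$-th group a *register* with $w_{6j}$ bits. The total number of bits is
$$\sum_jw_{6j}\ \ge\ \frac16\Big(\sum_iw_i-5\log h\Big)\ \ge\ \frac{\log\varphi}{192}-\log h\ \ge\ \lambda+B^2\log h.\tag{4}$$

Split the variables of $\psi$ into $B$ blocks and its clauses into $B$ blocks, each with at most $\lceil\lambda/B\rceil$ members. For every pair of a variable block and a clause block, consider the occurrences of those variables in those clauses. Reserve fresh registers until there is one bit for each such occurrence. Each pair wastes fewer than $\log h$ bits, so by (4) there are enough registers.

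The bit of an occurrence stands for the value of its variable. Every block that has an occurrence defines a relation on the values of its registers.

- For a variable block, all occurrences of each variable must have the same bit.
- For a clause block, the bits must satisfy all its clauses.

Every reserved register belongs to exactly two relations. The relations can be satisfied simultaneously if and only if $\psi$ is satisfiable. Each involves at most $3\lceil\lambda/B\rceil+B\log h$ bits.

**Reduction.** Create one input wire for each agent of a reserved register, so that the six sets of the register form six bundles. For each index $j$, feed the six $j$-th wires into a sorter. The $i$-th out-wires of these sorters form a bundle $z^i$, and $z^1\ge\dots\ge z^6$ coordinatewise.

Feed $z^1$ into a sorter of which only the first out-wire is allowed, and do the same with $z^6$. Feed $z^2,z^3$ into the tester of one of the register's two relations, and $z^4,z^5$ into the tester of the other. Call the resulting network $N^0$. It has six allowed outputs per reserved register, that is, one per input bundle.

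**Lemma 10.** *If $N^0$ accepts some input, then $\psi$ is satisfiable. If $\psi$ is satisfiable, then $N^0$ accepts an input with exactly one wire on in each input bundle.*

*Proof.* In an accepting state, $z^1$ and $z^6$ each have exactly one wire on. Since $z^1\ge\dots\ge z^6$, all six bundles carry the same value. By Lemma 9, these values satisfy all relations.

Conversely, take values that satisfy all relations, and let the six input bundles of each register carry its value. Then all $z^i$ carry that value, and all testers accept. ∎

For a set $S$, let $y^S$ now turn on the input of an agent exactly when that agent is *not* in $S$.

In case (A), every input with one wire on per bundle equals $y^S$ for some feasible $S$. In case (B), the same holds for every input with one wire off per bundle. In that case we modify $N^0$: we reverse the order of the out-wires at every sorter, and exchange allowed and forbidden outputs. Complementing all wires is a bijection between the old states and the new ones. So the modified network accepts exactly the complements of the inputs accepted before.

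In either case, let $K$ be the number of allowed outputs, and let $W$ be the set of agents of $\overline{\mathcal A}$ that have no input wire yet. Each input just described has $K$ wires on. Hence any feasible $S$ that realizes one has $|W\setminus S|=\alpha-q-K$.

Give the agents of $W$ input wires, feed these into one sorter, and allow exactly its first $\alpha-q-K$ out-wires. The final network $N$ has one input per agent of $\overline{\mathcal A}$ and has $\alpha-q$ allowed outputs. By Lemma 10,
$$\psi\text{ is satisfiable}\iff N\text{ accepts }y^S\text{ for some feasible set }S.\tag{5}$$

**Preference lists.** Take $I(N)$ and identify the agent of each input with the corresponding agent of $\overline{\mathcal A}$. Append to its list its list in $H$, and add the LQ resources with their lists in $H$. The resulting instance $G$ has core $H$. By Lemma 9, it is constructed in time $2^{O(\lambda/B)}h^{O(B)}$.

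**Lemma 11.** *The instance $G$ has a full relaxed stable matching if and only if $N$ accepts $y^S$ for some feasible set $S$.*

*Proof.* Note that $G-(S\cup\mathcal L)=I(N,y^S)$.

Suppose that $N$ accepts $y^S$. By Lemma 6, some stable matching of $I(N,y^S)$ matches all its agents. Add any perfect matching between $S$ and $\mathcal L$. No agent outside $S$ prefers an LQ resource to its partner. So only agents of $S$ lie on blocking edges, and the matching is full and relaxed stable.

Conversely, let $M$ be full and relaxed stable, and let it match $S$ to $\mathcal L$. Its restriction to $I(N,y^S)$ is stable and matches every agent there. Lemma 6 gives a state with all forbidden outputs off. This state has $\alpha-q$ inputs on, so by conservation all $\alpha-q$ allowed outputs are on. ∎

Lemma 11 and (5) prove Theorem 2.

### 4.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For part 1, we may assume $\epsilon<1$. Given a $k$-CNF formula on $n$ variables, take the core with index $\lceil(1+\epsilon)n\rceil$. For large $n$ it has $\eta\ge2^n$, and Theorem 1 produces an instance of size $2^{o(n)}$. The assumed algorithm then decides satisfiability, with one-sided error, in time $2^{(1-\epsilon^2)n+o(n)}$ for every $k$. This contradicts randomized SETH.

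For part 2, use the sparsification lemma [5], and replace each variable by a cycle of implications among its copies. ETH then yields a $\sigma>0$ such that sparse formulas of length $\lambda$ cannot be decided in time $O(2^{\sigma\lambda})$. Put $\delta=\sigma/400$, and suppose that an algorithm with running time $O(\varphi^\delta m^c)$ exists, where $c\ge1$.

Take the core with index $193\lambda$. It has $\log h=o(\lambda)$, so Theorem 2 applies for every fixed $B$ once $\lambda$ is large. We can thus decide the formula in time $2^{193\delta\lambda+O(c\lambda/B)+o(\lambda)}$. For a large enough constant $B$ this is $O(2^{\sigma\lambda})$, a contradiction. ∎

*Proof of Corollary 2.* Let $H$ consist of disjoint copies of a fixed core $H_0$ with $\eta_0=\eta(H_0)\ge2$. The envy-free sets of $H$ are the unions of envy-free sets of the copies. For such cores, the usual grouping of variables (see [21]) replaces hashing.

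Divide the copies into groups of a constant size $g$. Map the $\eta_0^g$ envy-free sets of each group onto $\{0,1\}^w$, where $w=\lfloor g\log\eta_0\rfloor$. Each bit of this map has a formula of constant size.

Given a $k$-CNF formula on $n$ variables, use $\lceil n/w\rceil$ groups, substitute these bits for the variables, and apply Lemma 7. The reduction is deterministic, and $\log\eta(H)\le(1+1/w)n+O(1)$. Since $g$ is arbitrary, SETH excludes time $\eta^{1-\epsilon'}\mathrm{poly}(m)$ on these cores, for every $\epsilon'>0$.

The three MAXEFM bounds come from three choices of $H_0$.

- A complete bipartite core with $2j$ agents and $j$ resources has $\eta_0=\binom{2j}{j}$, and $\eta_0^{1/(2j)}\to2$ as $j\to\infty$.
- One resource with $\ell$ agents has $\eta_0=\ell$.
- Two resources with lists $a_1,a_2$ and $a_3,a_2$ have three agents and $\eta_0=3$.

For MAXRSM, let $H_n$ consist of $q=\lceil n/\log\ell\rceil$ copies of the second core. This sequence is $\varphi$-regular with $\varphi=\ell^q$, so Corollary 1 applies. ∎

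## 5 Concluding Remarks

For MAXEFM, under the stated hypotheses, the extent to which the bounds of [1] can be improved is now known. The factorial $\alpha!$ drops to $2^\alpha$ and to no smaller base. The base of $\ell_{LQ}^{\,q}$ and both exponents of the kernel size $s^2t$ are optimal. On no $\eta$-regular family of cores can an algorithm beat the enumeration of envy-free sets by a fixed power of $\eta$.

For MAXRSM, our bounds agree only up to a constant factor in the exponent. We do not know whether time $\varphi^{1-\epsilon}\mathrm{poly}(m)$, or even $(2-\epsilon)^\alpha\mathrm{poly}(m)$, is achievable. Our reduction loses a constant factor in Lemma 8, and another because each register uses six sets. We have also not examined the size of the MAXRSM kernel of [1].
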